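\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\title{Non-Expansive Hypothesis Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em Hypothesis Selection}, a learner who knows a class $\Q=\{q_1,\ldots,q_n\}$ of distributions turns samples from an unknown distribution $p$ into an estimate $q$. The optimal approximation factor in total variation distance is $2$. It is attained by requiring that learning not increase the distance to the members of the class, $\tv(q,q_i)\le\tv(p,q_i)+\eps$, and this costs $\Theta(\log n/\eps^2)$ samples.

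We ask whether a learner can avoid increasing {\em any} distance. Such a {\em non-expansive} learner recovers every $q_i$, and when it is run separately on any two distributions $p$ and $p'$, its outputs satisfy $\tv(q,q')\le\tv(p,p')+\eps$. Histograms have this property, but linear estimators such as histograms may need $2^{\Omega(n)}$ samples.

We show that for $n\ge1/\eps$ the sample complexity of non-expansive hypothesis selection is
\[2^{\tilde\Theta(1/\eps)}\cdot\log n .\]
Thus the logarithmic dependence on $n$ survives, while an exponential dependence on $1/\eps$ is unavoidable. Our learner is deterministic. Changing an $\eta$ fraction of any dataset moves its output by at most $\eta+\eps$, and on every pair of targets it agrees up to $\eps$ with a single Markov kernel.
\end{abstract}

\section{Introduction}

{\em Hypothesis selection} is the problem of estimating a distribution with the help of a finite list of guesses. The learner is given a class $\Q=\{q_1,\ldots,q_n\}$ of distributions on an arbitrary domain $\X$, and independent samples from a target $p$ that need not belong to $\Q$. Its output $q$ should satisfy $\tv(p,q)\le C\cdot\opt+\eps$, where $\tv$ is the total variation distance and $\opt=\min_i\tv(p,q_i)$. The number of samples may not depend on $\X$.

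\paragraph{Where does the factor $2$ come from?}
The minimum distance estimate of Yatracos \cite{Yat85,DL01} achieves $C=3$. Bousquet, Kane, and Moran \cite{BKM19} achieved $C=2$, which is optimal by \cite{CDSS14}. They did so by finding $q$ with
\begin{equation}\label{eq:dom}
(\forall i):\quad \tv(q,q_i)\le\tv(p,q_i)+\eps ,
\end{equation}
and applying the triangle inequality. Bousquet, Braverman, Efremenko, Kol, and Moran \cite{BBEKM21} developed the geometry of \eqref{eq:dom} and obtained the factor $2$ from $\tilde O(\log n/\eps^2)$ samples. Recently, Kale, Shaeiri, and Talwar \cite{KST26} and Aamand et al.\ \cite{AAC26} obtained \eqref{eq:dom} with probability $1-\delta$ from $O(\log(n/\delta)/\eps^2)$ samples, which is optimal.

\paragraph{Can a learner avoid increasing any distance?}
Inequality \eqref{eq:dom} says that passing from $p$ to $q$ does not increase the distance to $n$ particular points, all of which the learner leaves in place. It is therefore a special case of a simpler requirement: if the learner outputs $q$ on samples from $p$, and $q'$ on samples from $p'$, then
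\begin{equation}\label{eq:ne}
\tv(q,q')\le\tv(p,p')+\eps .
\end{equation}

Suppose, for example, that two laboratories fit models to two populations and publish only the models. Under \eqref{eq:ne}, a difference between the models certifies a difference between the populations, even if $\Q$ describes both of them badly. From \eqref{eq:dom} one only gets $\tv(q,q')\le\tv(p,p')+2\opt+2\eps$, so the difference could be an artifact of misspecification. In the same way, \eqref{eq:ne} bounds the effect of contamination at every target, and not only at targets close to $\Q$.

Histograms and kernel estimators satisfy \eqref{eq:ne} once they have converged, since they apply a fixed {\em channel} (Markov kernel) to the data. However, such estimators can need $2^{\Omega(n)}$ samples merely to recover the members of $\Q$ (Claim~\ref{cl:linear}). It is thus unclear whether \eqref{eq:ne} is compatible with the logarithmic dependence on $n$ that makes hypothesis selection useful. To our knowledge this question has not been studied. We answer it in this paper.

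\subsection{Our Results}

A {\em learner} is a possibly randomized map $L$ from $\X^m$ to the set $\Delta(\X)$ of distributions. We call it {\em $(\eps,\delta)$-non-expansive for $\Q$} if:
\begin{enumerate}[(N1)]
\item for every $i$, a sample $S\sim q_i^m$ gives $\tv(L(S),q_i)\le\eps$ with probability at least $1-\delta$;
\item for every $p,p'\in\Delta(\X)$, independent runs on $S\sim p^m$ and $S'\sim (p')^m$ give $\tv(L(S),L(S'))\le\tv(p,p')+\eps$ with probability at least $1-\delta$.
\end{enumerate}
Taking for $p'$ the member of $\Q$ closest to $p$ shows that such a learner has error at most $2\opt+2\eps$ with probability $1-2\delta$. Throughout, $n\ge2$ and $0<\eps<1/2$.

\begin{theorem}\label{thm:main}
Every class $\Q$ of $n$ distributions has a deterministic $(\eps,\delta)$-non-expansive learner $L$ with sample complexity
\[m=2^{O\left(\log^2(1/\eps)/\eps\right)}\cdot\log n+O\left(\frac{\log(1/\delta)}{\eps^2}\right).\]
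Moreover:
\begin{enumerate}[(a)]
\item Any two datasets $S,S'\in\X^m$ that differ in $\eta m$ positions satisfy $\tv(L(S),L(S'))\le\eta+\eps$.
\item For every $p,p'$ there is a channel $T$ such that, with probability at least $1-\delta$ over $S\sim p^m$ and $S'\sim(p')^m$, both $\tv(L(S),Tp)\le\eps$ and $\tv(L(S'),Tp')\le\eps$.
\end{enumerate}
\end{theorem}

Item (b) is a data-processing inequality for the learner. Its two outputs are $\eps$-close to a pair of distributions that is no farther apart than $(p,p')$ in any $f$-divergence.

Our second result shows that the exponential dependence on $1/\eps$ is necessary. This remains true if one asks only for (a), which does not require independent runs to agree. Call a learner {\em $\eps$-stable for $\Q$} if $\Ex_{S\sim q_i^m}\tv(L(S),q_i)\le\eps$ for all $i$, and $\Ex\,\tv(L(S),L(S'))\le\eta+\eps$ whenever $S,S'$ differ in $\eta m$ positions and the two runs share their random bits.

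\begin{theorem}\label{thm:lower}
Let $n\ge100$, $\eps\le1/1500$, and $t=\lfloor\min\{n/8,\,1/(1500\eps)\}\rfloor$. There is a class $\Q$ of $n$ distributions for which every $(\eps,1/10)$-non-expansive learner, and every $\eps$-stable learner, uses at least $2^{t-1}\log_2(n/50)$ samples.
\end{theorem}

In particular, no method that uses $\poly(n,1/\eps)$ samples is non-expansive for all classes. For small $n$, a histogram is non-expansive with $2^{O(n\log(1/\eps))}$ samples (Section~\ref{sec:finite}). Hence, for $\delta=1/10$ and all sufficiently large $n$ and $1/\eps$, the worst-case sample complexity $m$ satisfies
\[\Omega\bigl(\min\{n,1/\eps\}\bigr)\le\log\frac{m}{\log n}\le O\bigl(\min\{n,1/\eps\}\cdot\log^2(1/\eps)\bigr).\]

\subsection{Our Technique}

We derive Theorem~\ref{thm:main} from a statement that involves no sampling. A {\em test} is a measurable function with values in $[0,1]$. For a finite family $\F$ of tests, let $d_\F(p,p')=\max_{f\in\F}\lvert\Ex_pf-\Ex_{p'}f\rvert$. This is at most $\tv(p,p')$.

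\begin{theorem}\label{thm:map}
For every class $\Q$ of $n$ distributions there are a family $\F$ of tests with $\log|\F|\le2^{O(\log^2(1/\eps)/\eps)}\log n$ and a map $A:\Delta(\X)\to\Delta(\X)$ such that:
\begin{enumerate}[(i)]
\item $\tv(A(q_i),q_i)\le\eps$ for all $i$;
\item $\tv(A(p),A(p'))\le d_\F(p,p')+\eps$ for all $p,p'$;
\item for all $p,p'$ there is a channel $T$ with $\tv(A(p),Tp)\le\eps$ and $\tv(A(p'),Tp')\le\eps$.
\end{enumerate}
\end{theorem}

The learner applies $A$ to the empirical distribution. Yatracos's method rests on the fact that $n^2$ tests witness all the distances within $\Q$, so the identity on $\Q$ is $1$-Lipschitz from $d_\F$ to $\tv$. Theorem~\ref{thm:map} extends this map to all distributions, with the same Lipschitz constant, up to an additive $\eps$. For fixed $\eps$ the number of tests is still polynomial in $n$.

To construct $A$ we average a {\em ladder} of $\tilde O(1/\eps)$ increasingly complex approximations of $p$. The ladders of two distributions are built separately, but they can be interleaved into a single filtration. A martingale inequality then shows that the two averages come from nearly the same channel. The lower bound shows that the growth of complexity along the ladder is real: a non-expansive learner for single variables is forced to learn decision trees of depth $\Omega(1/\eps)$.

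\subsection{Additional Discussion of the Model}

\paragraph{Proper {\em vs.}\ improper.}
Non-expansiveness implies the factor $2$, while learners with outputs in $\Q$ cannot beat the factor $3$ \cite{BKM19}. Our learner is therefore necessarily improper.

\paragraph{Infinite classes.}
If $\Q$ is an $\eps$-cover of a larger class, then by (i) and (ii) the map $A$ moves every member of that class by at most $4\eps$. So Theorem~\ref{thm:main} applies to totally bounded classes, with metric entropy in place of $\log n$.

\paragraph{Statistical queries and running time.}
One round of statistical queries suffices: estimate $\Ex_pf$ for all $f\in\F$, and apply $A$ to any distribution consistent with the answers. We make no claim of computational efficiency.

\paragraph{What is left open.}
Our bounds differ by a factor of $\log^2(1/\eps)$ in the exponent. Also, since $\tv\le1$, the lower bound survives a factor of $1+O(\eps)$ in front of $\tv(p,p')$ in \eqref{eq:ne}, but we do not know whether a large constant factor permits $\poly(\log n,1/\eps)$ samples.

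\subsection{Additional Related Work}

\paragraph{Multicalibration and simulators.}
Each rung of our ladder is a multicalibrated predictor in the sense of H\'ebert-Johnson, Kim, Reingold, and Rothblum \cite{HKRR18}. Lemma~\ref{lem:cal} is their energy-increment argument (see also \cite{TTV09}), adapted to reference measures of arbitrary mass. Hierarchies of such predictors appear in the work of Dwork and Tankala \cite{DT25}.

The closest precursors of Theorem~\ref{thm:map}(ii) are results of Marcussen, Putterman, and Vadhan \cite{MPV25} and of \cite{DT25}. They replace two given distributions by proxies whose total variation distance is controlled by simple tests. Those proxies are constructed for the pair. The difficulty in our problem is that $A(p)$ must be chosen from $p$ alone, and must then work with every $p'$. Our interleaving of two sequences of conditional expectations also recalls agreement protocols \cite{Aar05}, although here nothing is communicated.

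\paragraph{Stability and robustness.}
Continuity of an estimator in the underlying distribution goes back to Hampel \cite{Ham71}. Item (a) of Theorem~\ref{thm:main} bounds, at every dataset, the empirical sensitivity studied by Iverson, Kamath, Mouzakis, and Smith \cite{IKMS26}. The case $p=p'$ of (N2) is an approximate form of replicability \cite{ILPS22} without shared randomness.

\paragraph{Other borrowed ideas.}
Claim~\ref{cl:linear} is a statistical form of the exponential rank bound of Figiel, Johnson, and Schechtman for operators on $L_1$ \cite{FJS88}. Lemma~\ref{lem:committee} is a weak version of the stable committee theorem of Jiang, Munagala, and Wang \cite{JMW20}, and we include a proof. In the lower bound, Lemma~\ref{lem:local} uses the link between non-expansiveness and order observed by Crandall and Tartar \cite{CT80}, and Lemma~\ref{lem:tree} adapts Razborov's averaging argument for submodular complexity measures \cite{Raz92}.

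\section{Proof Overview}

Apart from Claim~\ref{cl:linear}, this section is informal, and the later proofs do not depend on it.

\subsection{One Channel Is Not Enough}

Call a learner {\em linear} if it applies a fixed channel $T$ to the empirical distribution.

\begin{claim}\label{cl:linear}
Let $\Q$ consist of the uniform distributions on the $n=2d$ half-cubes $\{x_i=\pm1\}$ of $\{\pm1\}^d$. A linear learner with expected error at most $1/10$ on every member of $\Q$ uses $m\ge e^{d/8}/4$ samples.
\end{claim}
\begin{proof}
Let $x$ be uniform and let $y$ be the output of $T$ on $x$. Accuracy on the half-cubes gives $\Pr[y_i\ne x_i]\le1/10$ for each $i$. Hence $y$ is within Hamming distance $d/4$ of $x$ with probability at least $0.6$. Draw $q$ uniformly from $\Q$ and $S\sim q^m$, and let $U$ be the union of the balls of radius $d/4$ around the points of $S$. The output gives $U$ expected mass at least $0.6$, while $q(U)\le2me^{-d/8}$ by Hoeffding's inequality. Thus $2me^{-d/8}\ge0.5$.
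\end{proof}

\subsection{Warm-up: A Channel for Every Pair}

To prove \eqref{eq:ne} it is enough to have a channel that depends on the pair $(p,p')$, provided that each side can compute its own image without knowing the other.

Suppose for now that all densities are bounded with respect to a fixed distribution. We construct families of functions $\Theta_0\subseteq\cdots\subseteq\Theta_k$, where $\Theta_0$ describes $\Q$. For each $j$ we approximate $p$ by some $\theta_j\in\Theta_j$ that cannot be improved by consulting a few functions from $\Theta_{j-1}$. This covers {\em all} functions in $\Theta_{j-1}$, including the lower rungs $\theta'_1,\ldots,\theta'_{j-1}$ of any other distribution $p'$. Consequently,
\[\theta_j\approx\Ex[\,p\mid\theta_1,\theta_1',\ldots,\theta_{j-1},\theta'_{j-1},\theta_j\,].\]
If the conditioning also included $\theta_j'$, the same operator would produce $\theta_j$ from $p$ and $\theta_j'$ from $p'$. The discrepancy is one increment of a martingale. These increments are orthogonal, so their sum over $j$ has size $O(1)$ and their average has size $O(1/k)$. Thus about $1/\eps$ rungs suffice. Each rung multiplies the description length by $\poly(1/\eps)$, which explains the bound $2^{\tilde O(1/\eps)}\log n$.

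\subsection{Unbounded Densities}

In general no reference measure of small mass dominates all of $\Q$, and the reference has to be chosen according to $p$. This choice must itself be non-expansive. We handle the problem by using two ladders.

The first ladder (Section~\ref{sec:caps}) is given a family of {\em caps}, which are measures of mass $\poly(1/\eps)$. It produces an explicit vector $B(p)$ that behaves non-expansively below every cap. Its reference measure is built from a small committee of caps that no other cap exceeds on more than a small part of $p$.

The second ladder (Section~\ref{sec:uncap}) discards the part of $B(p)$ on which we have no control. Since $B(p)$ is explicit, we can replace it by the region under its graph, which has a $\{0,1\}$-valued density. We smooth this density and subtract a small constant. What remains lives on a set of measure $O(1/\eps)$, and comparing two such outputs requires only the part of $B(p)$ below one cap.

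\subsection{The Lower Bound}

Encode a Boolean function $f$ by the distribution of a uniform labeled example, and let $\Q$ encode the constants and the literals. A non-expansive map that fixes $\Q$ nearly preserves the average of $f$ on each half-cube. This makes it {\em local}: changing $f$ on one half-cube changes the output on the other half by only $O(\eps)$.

Now splice two independent random functions along a variable. By locality, the expected error on the spliced function is the expected error of the first function on one half, plus that of the second on the other half, plus $O(\eps)$. So the description length doubles, while the error grows only by an additive $O(\eps)$. This can be repeated $\Omega(1/\eps)$ times.

\section{Preliminaries}

\subsection{Notation}

We write $\sigma(f)=\int f\,d\sigma$, $a\wedge b=\min\{a,b\}$, and $a_+=\max\{a,0\}$. A {\em sub-distribution} is a measure of mass at most $1$. On a finite domain, measures are nonnegative vectors, $|u|$ is the mass of $u$, and the {\em excess} of $u$ over $v$ is
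\[\ex(u,v)=\sum_x\bigl(u(x)-v(x)\bigr)_+ .\]
The excess satisfies the triangle inequality, is convex, increases with $u$, and decreases with $v$. It equals $\tv$ on distributions, and
\begin{equation}\label{eq:swap}
\ex(u,v)-\ex(v,u)=|u|-|v| .
\end{equation}
For a finite family of tests let $\ex_\F(u,v)=\max_{f\in\F}\{u(f)-v(f)\}\le\ex(u,v)$.

\paragraph{Parameters.}
In Sections \ref{sec:ladders}--\ref{sec:uncap}, $\ga\le1/2$ is a power of two, $G=\{\ga,2\ga,\ldots,1\}$, and $K=2/\ga^2$. Let $k\ge1$ be the least power of two with $(1+2\ln(kK))/k\le\ga$, and put
\[V=18k/\ga^5,\qquad r=4V/\ga^2,\qquad\tau=\ga/\sqrt V .\]
Then $k=O(\log(1/\ga)/\ga)$, $r=\poly(1/\ga)$, and $\tau^2=4/r$. A finite family is {\em small} if the logarithm of its size is at most $2^{O(\log^2(1/\ga)/\ga)}\log n$, with an absolute implied constant.

\subsection{Reduction to a Finite Domain}\label{sec:finite}

Let $\mu=\frac1n\sum_iq_i$, and choose densities $g_i=dq_i/d\mu\ge0$ with $\sum_ig_i=n$ everywhere. Partition $\X$ according to the vector $(\lfloor g_i/\ga\rfloor)_{i\le n}$, and merge the $\mu$-null cells into a cell of positive measure. There are at most $\binom{n/\ga+n}{n}\le(e+e/\ga)^n$ cells.

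Let $\pi$ be the channel that maps a point to its cell, and let $\iota$ be the channel that maps a cell $C$ to $\mu(\cdot\mid C)$. Each $g_i$ varies by at most $\ga$ on a cell, outside a null set, so $\tv(\iota\pi q_i,q_i)\le\ga$. Hence, if $A$ satisfies Theorem~\ref{thm:map} for $\pi q_1,\ldots,\pi q_n$, then $\iota A\pi$ satisfies it for $\Q$, with the tests read as functions on $\X$ and with an extra $\ga$ in (i). We therefore assume from now on that $\X$ is finite. No bound will depend on $|\X|$.

Note that the histogram $\iota\pi$, with $\ga\le\eps$, itself satisfies (i)--(iii), where $\F$ consists of the indicators of all unions of cells. By the proof of Theorem~\ref{thm:main} in Section~\ref{sec:proofs}, this gives the bound $2^{O(n\log(1/\eps))}$ mentioned in the introduction.

\subsection{Two Classical Theorems}

The first is the weak-type inequality for martingale transforms.

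\begin{theorem}[Burkholder \cite{Bur79}]\label{thm:burk}
Let $Z_1,\ldots,Z_\ell$ be a martingale and let $J\subseteq\{2,\ldots,\ell\}$. For every $s>0$,
\[\Pr\Bigl[\Bigl\lvert\sum_{j\in J}(Z_j-Z_{j-1})\Bigr\rvert>s\Bigr]\le\frac{2\,\Ex|Z_\ell|}{s}.\]
\end{theorem}

The second follows from the fact that, for pairs of distributions, Le Cam's deficiency is determined by testing problems. We use it only for the statements about channels, namely Theorem~\ref{thm:map}(iii) and Theorem~\ref{thm:main}(b).

\begin{theorem}[Torgersen \cite{Tor70}]\label{thm:torg}
Let $p,p',q,q'$ be distributions on a finite set. If $\ex(\alpha q,\alpha'q')\le\ex(\alpha p,\alpha'p')+\eta$ for all $\alpha,\alpha'\in[0,1]$, then some channel $T$ satisfies $\tv(Tp,q)\le\eta$ and $\tv(Tp',q')\le\eta$.
\end{theorem}

A reader interested only in non-expansiveness may take $\alpha=\alpha'=1$ in what follows.

\section{Calibrated Ladders}\label{sec:ladders}

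In this section $\Omega$ is a measurable space, and partitions are finite and measurable. Let $\nu$ be a $\sigma$-finite measure and $\sigma$ a finite measure on $\Omega$. For a partition $\cP$, let $(\sigma/\nu)_\cP$ be the function that equals $\sigma(C)/\nu(C)$ on each cell $C$. By convention, its value is $0$ if $\nu(C)=\infty$ and $1$ if $\nu(C)=0$.

\subsection{Constructing a Ladder}

A {\em feature} is a measurable function from $\Omega$ to $\Gamma=\{0,\frac1r,\frac2r,\ldots,1\}$. Several features {\em generate} the partition of $\Omega$ by their joint values. Let $\Theta$ be a nonempty finite family of features. A feature $\theta$ is {\em calibrated for $(\nu,\sigma)$ against $\Theta$} if
\begin{equation}\label{eq:cal}
\bigl\|\theta-1\wedge(\sigma/\nu)_\cP\bigr\|_{L^2(\nu)}\le\tau
\end{equation}
for every partition $\cP$ generated by $\theta$ and at most $2k$ members of $\Theta$.

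Let $\Theta^+$ be the family of features that can be obtained from the zero function by $r$ steps of the form
\[\theta\leftarrow g(\theta,\phi_1,\ldots,\phi_{2k}),\qquad \phi_1,\ldots,\phi_{2k}\in\Theta,\quad g:\Gamma^{2k+1}\to\Gamma .\]
A step may leave $\theta$ unchanged, and $\Theta\subseteq\Theta^+$. The family $\Theta^+$ depends on neither $\nu$ nor $\sigma$.

\begin{lemma}\label{lem:cal}
For every $\nu$ and every sub-distribution $\sigma$, some $\theta\in\Theta^+$ is calibrated for $(\nu,\sigma)$ against $\Theta$.
\end{lemma}
\begin{proof}
Start with $\theta=0$. While some $\cP$ violates \eqref{eq:cal}, let $\theta^*=1\wedge(\sigma/\nu)_\cP$ and replace $\theta$ by $\theta^*$ rounded down to $\Gamma$. This is a step of the permitted form, and the support of $\theta$ always has finite $\nu$-measure.

Consider the energy $\mathcal E(\theta)=2\sigma(\theta)-\nu(\theta^2)$. It starts at $0$ and never exceeds $2$. Both $\theta$ and $\theta^*$ are constant on the cells of $\cP$, and they vanish on cells of infinite measure. Any other cell $C$ contributes to $\mathcal E(\theta^*)-\mathcal E(\theta)$ the amount
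\[\nu(C)(\theta^*-\theta)^2+2\bigl(\sigma(C)-\nu(C)\theta^*\bigr)(\theta^*-\theta).\]
The second term is zero if $\theta^*<1$ on $C$, and nonnegative if $\theta^*=1$. Hence $\mathcal E(\theta^*)-\mathcal E(\theta)>\tau^2=4/r$. Rounding down loses at most $2/r$. So every step gains more than $2/r$, and there are fewer than $r$ steps.
\end{proof}

A {\em hierarchy} is a sequence $\Theta_0,\ldots,\Theta_k$ of families of features with $\Theta_{j-1}^+\subseteq\Theta_j$ and $|\Theta_j|\le r|\Theta_{j-1}^+|$. Given a hierarchy, we fix for each $(\nu,\sigma)$ a {\em ladder} $\theta_1,\ldots,\theta_k$, where $\theta_j\in\Theta_{j-1}^+$ is calibrated for $(\nu,\sigma)$ against $\Theta_{j-1}$. We write $\bar\theta=\frac1k\sum_j\theta_j$.

\begin{claim}\label{cl:count}
If $\Theta_0$ is small, then so is $\Theta_k$.
\end{claim}
\begin{proof}
Let $H=(r+1)^{2k+2}$. Counting the sequences of steps gives
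\[\ln|\Theta_j|\le\ln r+r\bigl(2k\ln|\Theta_{j-1}|+(r+1)^{2k+1}\ln(r+1)\bigr)\le2kr\ln|\Theta_{j-1}|+rH .\]
Thus $\ln|\Theta_k|+H\le(2kr)^k(\ln|\Theta_0|+H)$. Both $(2kr)^k$ and $H$ are $2^{O(\log^2(1/\ga)/\ga)}$.
\end{proof}

\subsection{Interleaving Two Ladders}

Let $\cP_0$ be a partition, and let $(\theta_j)$ and $(\theta'_j)$ be two sequences of $k$ features. Writing $\vee$ for common refinement, we define their {\em interleaving over $\cP_0$} by
\begin{equation}\label{eq:inter}
\cR_j=\cP_{j-1}\vee\theta_j,\qquad\cR'_j=\cP_{j-1}\vee\theta'_j,\qquad\cP_j=\cP_{j-1}\vee\theta_j\vee\theta'_j .
\end{equation}
Suppose that both sequences are ladders in the same hierarchy, and that $\cP_0$ is generated by at most two members of $\Theta_0$. Then $\cP_{j-1}$ is generated by at most $2j$ members of $\Theta_{j-1}$. So \eqref{eq:cal} applies to $\theta_j$ with $\cR_j$, and to $\theta_j'$ with $\cR_j'$. The next lemma lets us pass from either of these partitions to the common partition $\cP_j$.

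\begin{lemma}\label{lem:inter}
Let $\lambda$ be a $\sigma$-finite measure and let $\sigma\ll\lambda$ be a sub-distribution. Let $\cR_1,\cP_1,\ldots,\cR_k,\cP_k$ be partitions, each refining the previous one, and put
\[N=\frac1k\sum_{j=1}^k(\sigma/\lambda)_{\cR_j},\qquad M=\frac1k\sum_{j=1}^k(\sigma/\lambda)_{\cP_j}.\]
\begin{enumerate}[(a)]
\item If $\lambda(E)\le K$, then $\int_E1\wedge|M-N|\,d\lambda\le\ga$.
\item If $\lambda(Y)<\infty$, then there is a test $f_Y$, determined by $\lambda$, $Y$ and $\cP_1,\ldots,\cP_k$ alone, such that $\lambda(f_Y)\le\lambda(Y)$ and $\int_YM\,d\lambda=\sigma(f_Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) First suppose that $0<\lambda(\Omega)<\infty$. Under $\lambda/\lambda(\Omega)$, the $2k$ functions $(\sigma/\lambda)_{\cR_1},(\sigma/\lambda)_{\cP_1},\ldots$ form a nonnegative martingale with mean at most $1/\lambda(\Omega)$. The function $k(M-N)$ is the sum of every other increment. By Theorem~\ref{thm:burk},
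\begin{equation}\label{eq:weak}
\lambda\{|M-N|>s\}\le\frac2{ks}\qquad(s>0).
\end{equation}
If $\lambda$ is infinite, give each infinite cell of $\cP_k$ a finite weight instead, and let this weight tend to infinity. On each cell the corresponding averages converge to $M$ and $N$, and $M=N=0$ on the infinite cells. So \eqref{eq:weak} holds in this case too. Splitting the following integral at $s=1/(kK)$, we obtain
\[\int_E1\wedge|M-N|\,d\lambda\le\int_0^1\min\Bigl\{K,\frac2{ks}\Bigr\}\,ds\le\frac{1+2\ln(kK)}k\le\ga .\]

(b) Let $\lambda_Y$ be the restriction of $\lambda$ to $Y$, and take $f_Y=\frac1k\sum_j(\lambda_Y/\lambda)_{\cP_j}$. This is a test with $\lambda(f_Y)\le\lambda(Y)$. Both $\int_YM\,d\lambda$ and $\sigma(f_Y)$ equal $\frac1k\sum_j\sum_C\lambda(Y\cap C)\sigma(C)/\lambda(C)$, where $C$ ranges over the cells of $\cP_j$ of finite positive measure.
\end{proof}

\section{Non-Expansiveness Below a Cap}\label{sec:caps}

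\begin{proposition}\label{prop:B}
Let $\W$ be a small family of nonnegative vectors on $\X$, called caps, each of mass at most $1/\ga^2$. There are a small family $\F$ of tests and a map $B$ from distributions to sub-distributions such that:
\begin{enumerate}[(a)]
\item $\ex(q_i,B(q_i))\le4\ga$ for all $i$;
\item for all distributions $p,p'$, all $w\in\W$, and all $\alpha,\alpha'\in G$,
\[\ex\bigl((\alpha B(p))\wedge w,\ \alpha'B(p')\bigr)\le\ex_\F(\alpha p,\alpha'p')+8\ga .\]
\end{enumerate}
\end{proposition}

We first add $q_1,\ldots,q_n$ to $\W$, and round every nonzero entry of every cap up to a power of two. This only strengthens (b). Now every cap has mass at most $K$, and every $q_i$ lies below some cap.

\subsection{Choosing a Reference Measure}

\begin{lemma}\label{lem:committee}
Let $s=9/\ga^2$. For every distribution $p$ there are $w_1,\ldots,w_s\in\W$ such that
\[(\forall w\in\W):\quad p\bigl\{x:w(x)>\max_\ell w_\ell(x)\bigr\}\le\ga .\]
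\end{lemma}
\begin{proof}
Let $t=3/\ga$. For a tuple $C\in\W^t$, let $\max C$ be its pointwise maximum. Consider the zero-sum game in which one player picks $C$, the other picks $w$, and the first pays $p\{w>\max C\}$. Against any mixed strategy for $w$, the first player can draw $t$ independent caps from that same strategy. By symmetry, the expected payment is then at most $1/(t+1)$. By the minimax theorem, there is a random $C$ with $\Ex_C\,p\{w>\max C\}\le1/t$ for all $w$.

Let $z(x)$ be a median of $(\max C)(x)$. Wherever $w(x)>z(x)$, the event $w(x)>(\max C)(x)$ has probability at least $1/2$. Hence $p\{w>z\}\le2/t$ for all $w$. Now concatenate $t$ independent copies of $C$. At any $x$, the maximum of these $t^2=s$ caps is below $z(x)$ with probability at most $2^{-t}\le1/t$. So for some outcome it is below $z$ on a set of $p$-mass at most $1/t$. This outcome satisfies the lemma.
\end{proof}

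Fix such a committee for each $p$, and define
\[\nu_p=(k/\ga)\cdot\max_\ell w_\ell .\]
Then $|\nu_p|\le(k/\ga)sK=V$, and the nonzero entries of $\nu_p$ are powers of two. At most $|\W|^s$ vectors arise in this way. We call them {\em references}.

\subsection{The Map $B$}

Let $\Lambda=2V/\ga$. We put two kinds of features on $\Omega=\X$ into $\Theta_0$.
\begin{itemize}
\item For each reference $\nu$ and cap $w$, the {\em label} $\ell_{\nu,w}$. Its value at $x$ is ``low'' if $\nu(x)<(k/\ga)w(x)$, ``high'' if $w(x)=0$ or $\nu(x)>\Lambda w(x)$, and the ratio $\nu(x)/w(x)$ otherwise. This ratio is a power of two in $[k/\ga,\Lambda]$. So there are at most $\Lambda+2\le r+1$ values, and we encode them injectively in $\Gamma$.
\item For each reference $\nu$ and each $i$, the feature $\chi_{\nu,i}(x)=\max\{c\in\Gamma:c\,\nu(x)\le q_i(x)\}$.
\end{itemize}
The family $\Theta_0$ is small. We use the hierarchy $\Theta_j=\Theta_{j-1}^+$.

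\begin{tcolorbox}
\begin{center}{\bf The Map $B$}\end{center}
Given a distribution $p$:
\begin{enumerate}
\item Compute the reference $\nu_p$.
\item Compute the ladder $\theta_1,\ldots,\theta_k$ for $(\nu_p,p)$.
\item Output $B(p)=\bar\theta\,\nu_p/(1+\ga)$.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Proposition~\ref{prop:B}]
Write $\nu=\nu_p$. Let $\cP$ be any partition to which the calibration of $\theta_j$ applies, and let $\theta_j^*=1\wedge(p/\nu)_\cP$. By Cauchy--Schwarz,
\begin{equation}\label{eq:L1}
\|\theta_j\nu-\theta^*_j\nu\|_1\le\tau\sqrt V=\ga .
\end{equation}
The vector $\theta^*_j\nu$ gives each cell $C$ of $\cP$ mass at most $p(C)$. Hence $|\bar\theta\nu|\le1+\ga$. It follows that $B(p)$ is a sub-distribution and that $\ex(\bar\theta\nu,B(p))\le\ga$.

\medskip\noindent{\em Item (a).}
Let $p=q_i$ and $\chi=\chi_{\nu,i}$. As $q_i$ lies below a cap, Lemma~\ref{lem:committee} gives $\ex(q_i,q_i\wedge\nu)\le q_i\{q_i>\nu\}\le\ga$. By the definition of $\chi$, we have $\ex(q_i\wedge\nu,\chi\nu)\le V/r\le\ga$. For the partition generated by $\theta_j$ and $\chi$ we have $\theta_j^*\ge\chi$, so \eqref{eq:L1} and convexity give $\ex(\chi\nu,\bar\theta\nu)\le\ga$. These three bounds and $\ex(\bar\theta\nu,B(p))\le\ga$ add up to (a).

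\medskip\noindent{\em Item (b).}
Write $\nu'=\nu_{p'}$, $\sigma=\alpha p$, and $\sigma'=\alpha'p'$. Let $\cP_0$ be generated by $\ell_{\nu,w}$ and $\ell_{\nu',w}$, and interleave the two ladders over $\cP_0$ as in \eqref{eq:inter}. Define
\[a=\frac{\alpha\nu}k\sum_j1\wedge(p/\nu)_{\cR_j},\qquad a'=\frac{\alpha'\nu'}k\sum_j1\wedge(p'/\nu')_{\cR'_j}.\]
By \eqref{eq:L1}, $\ex(\alpha B(p),a)\le\ga$ and $\ex(a',\alpha'B(p'))\le2\ga$. So the left side of (b) is at most $\ex(a\wedge w,a')+3\ga$. We bound $\ex(a\wedge w,a')$ separately on four sets that partition $\X$. Each is a union of cells of $\cP_0$.

\begin{itemize}
\item $X_1$ is the set where $\ell_{\nu,w}$ is low. It contributes at most $a(X_1)\le p(X_1)\le\ga$, by Lemma~\ref{lem:committee}.

\item $X_2$ is the set of remaining points where $\ell_{\nu',w}$ is low. Since $p'(X_2)\le\ga$, it contributes at most $a(X_2)\le\sigma(X_2)\le\sigma(X_2)-\sigma'(X_2)+\ga$.

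\item $X_3$ is the set of remaining points where one of the two labels is high. It contributes at most $w(X_3)\le(|\nu|+|\nu'|)/\Lambda\le\ga$.

\item $X_4$ is the rest of $\X$.
\end{itemize}
On $X_4$ we have $w>0$, and both $\nu/w$ and $\nu'/w$ are constant on the cells of $\cP_0$. We use Lemma~\ref{lem:inter} on the space $X_4$, with $\lambda=w$. Let $N,M$ be its two averages for $\sigma$ and $(\cR_j,\cP_j)$, and let $N',M'$ be those for $\sigma'$ and $(\cR'_j,\cP_j)$.

On a cell where $\alpha\nu/w=c$, we have $c\ge k$ and
\[\frac aw=\frac1k\sum_jc\wedge(\sigma/w)_{\cR_j}.\]
If some term is truncated at $c$, then this average and $N$ are both at least $1$. Otherwise they are equal. Hence $a\wedge w=(1\wedge N)w$ on $X_4$, and likewise $a'\ge(1\wedge N')w$. Let $Y=\{x\in X_4:M(x)>M'(x)\}$. Since $w(X_4)\le K$, the contribution of $X_4$ is at most
\begin{align*}
\sum_{X_4}w\cdot(1\wedge N-1\wedge N')_+
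&\le\sum_{X_4}w\cdot(M-M')_++2\ga\tag{Lemma~\ref{lem:inter}(a), twice}\\
&=\sigma(f_Y)-\sigma'(f_Y)+2\ga.\tag{Lemma~\ref{lem:inter}(b)}
\end{align*}
Extend $f_Y$ by zero outside $X_4$, and let $f=1_{X_2}+f_Y$. This is a test, and we have shown that the left side of (b) is at most $\sigma(f)-\sigma'(f)+8\ga$.

Let $\F$ consist of all the tests $f$ that arise in this way. Each is determined by $w,\nu,\nu'$, by $2k$ members of $\Theta_k$, and by $Y$. The set $Y$ is a union of cells of $\cP_k$, which has at most $(r+1)^{2k+2}$ cells. By Claim~\ref{cl:count}, $\F$ is small.
\end{proof}

\section{Removing the Caps}\label{sec:uncap}

We now construct the family of caps to which Proposition~\ref{prop:B} will be applied.

\begin{proposition}\label{prop:Phi}
There are a small family $\W$ of nonnegative vectors, each of mass at most $1/\ga^2$, and a map $\Phi$ from sub-distributions to sub-distributions such that:
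\begin{enumerate}[(a)]
\item $\ex(q_i,\Phi(q_i))\le4\ga$ for all $i$;
\item for all sub-distributions $u,u'$ and all $\alpha,\alpha'\in G$, there is $w\in\W$ with
\[\ex\bigl(\alpha\Phi(u),\alpha'\Phi(u')\bigr)\le\ex\bigl((\alpha u)\wedge w,\ \alpha'u'\bigr)+5\ga .\]
\end{enumerate}
\end{proposition}

\subsection{The Map $\Phi$}

Let $\Omega=\X\times(0,\infty)$, and let $\lambda$ be the product of counting measure and Lebesgue measure. For a sub-distribution $u$ on $\X$, let $u^\uparrow$ be the restriction of $\lambda$ to $\{(x,h):h\le u(x)\}$. This is a sub-distribution on $\Omega$. Since $u^\uparrow\le\lambda$, the truncation at $1$ in \eqref{eq:cal} has no effect for the pair $(\lambda,u^\uparrow)$.

The {\em dilation} of a feature $\theta$ by $c>0$ is the feature $(x,h)\mapsto\theta(x,h/c)$. Let $\Theta_0$ consist of the $n$ indicators $\chi_i(x,h)=1[h\le q_i(x)]$. Let $\Theta_j$ consist of the dilations of the members of $\Theta_{j-1}^+$ by all ratios $\alpha'/\alpha$ with $\alpha,\alpha'\in G$. There are at most $1/\ga^2\le r$ such ratios, so this is a hierarchy.

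\begin{tcolorbox}
\begin{center}{\bf The Map $\Phi$}\end{center}
Given a sub-distribution $u$:
\begin{enumerate}
\item Compute the ladder $\theta_1,\ldots,\theta_k$ for $(\lambda,u^\uparrow)$.
\item Set $\Psi(u)(x)=\int_0^\infty(\bar\theta(x,h)-\ga)_+\,dh$.
\item Output $\Phi(u)=\Psi(u)/(1+2\ga)$.
\end{enumerate}
\end{tcolorbox}

\begin{proof}[Proof of Proposition~\ref{prop:Phi}]
We start with (b). Put $v=\alpha u$ and $v'=\alpha'u'$. Let $(\theta_j)$ now denote the ladder of $u$ dilated by $\alpha$, and $(\theta'_j)$ the ladder of $u'$ dilated by $\alpha'$. Then
\begin{equation}\label{eq:Psi}
\alpha\Psi(u)(x)=\int_0^\infty(\bar\theta(x,h)-\ga)_+\,dh ,
\end{equation}
and similarly for $u'$. Interleave $(\theta_j)$ and $(\theta_j')$ over the trivial partition.

Dilating by $1/\alpha$ turns $\cR_j$ into a partition generated by the original $j$th rung of $u$ and by $2(j-1)$ members of $\Theta_{j-1}$. These members are the lower rungs of $u$, and the lower rungs of $u'$ dilated by $\alpha'/\alpha$. So \eqref{eq:cal} holds for that partition. Dilating back by $\alpha$ takes the region under $u$ to the region under $v$, preserves the ratios on cells, and multiplies $\lambda$ by $\alpha\le1$. Therefore
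\[\|\theta_j-(v^\uparrow/\lambda)_{\cR_j}\|_{L^2(\lambda)}\le\tau ,\]
and symmetrically for $\theta_j'$, $v'$, and $\cR_j'$.

Let $N,M$ be the averages of Lemma~\ref{lem:inter} for $v^\uparrow$ and $(\cR_j,\cP_j)$. Let $N',M'$ be those for $(v')^\uparrow$ and $(\cR'_j,\cP_j)$. All four take values in $[0,1]$ and have integral at most $1$. Moreover, $\|\bar\theta-N\|_{L^2(\lambda)}\le\tau$. By Markov's inequality, the set $E=\{\bar\theta>\ga\}\cup\{M>\ga\}$ satisfies
\[\lambda(E)\le\lambda\{N>\tfrac\ga2\}+\lambda\{|\bar\theta-N|>\tfrac\ga2\}+\lambda\{M>\ga\}\le\frac2\ga+\frac4V+\frac1\ga\le\frac4\ga\le K .\]
Cauchy--Schwarz and Lemma~\ref{lem:inter}(a) now give
\begin{equation}\label{eq:trim}
\int\bigl|(\bar\theta-\ga)_+-(M-\ga)_+\bigr|\,d\lambda\le\int_E\bigl(|\bar\theta-N|+|N-M|\bigr)\,d\lambda\le\tau\sqrt K+\ga\le2\ga .
\end{equation}
The same holds for $\bar\theta'$ and $M'$. With $\alpha=1$, this also shows that $|\Psi(u)|\le1+2\ga$. So $\Phi(u)$ is a sub-distribution, and $\ex(\Psi(u),\Phi(u))\le2\ga$.

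Let $Y=\{M>\max\{\ga,M'\}\}$, and note that $\lambda(Y)\le1/\ga$. By \eqref{eq:Psi}, \eqref{eq:trim}, and Lemma~\ref{lem:inter}(b),
\begin{align*}
\ex(\alpha\Phi(u),\alpha'\Phi(u'))&\le\ex(\alpha\Psi(u),\alpha'\Psi(u'))\le\int_Y(M-M')\,d\lambda+4\ga\\
&=\sum_x\Bigl(\int_0^{v(x)}f_Y(x,h)\,dh-\int_0^{v'(x)}f_Y(x,h)\,dh\Bigr)+4\ga .
\end{align*}
Define the cap
\[w(x)=\frac1\ga\int_0^\infty f_Y(x,h)\,dh .\]
Its mass is at most $\lambda(Y)/\ga\le1/\ga^2$. If $v(x)\le w(x)$, then the term of $x$ in the sum is at most $(v(x)-v'(x))_+=(v(x)\wedge w(x)-v'(x))_+$. Otherwise it is at most $\ga w(x)\le\ga v(x)$. The sum is therefore at most $\ex(v\wedge w,v')+\ga$, which proves (b).

Let $\W$ consist of all the caps that arise in this way. Each is determined by $\alpha,\alpha'$, by $2k$ members of $\Theta_k$, and by a union $Y$ of cells of $\cP_k$. There are at most $(r+1)^{2k}$ cells, so $\W$ is small by Claim~\ref{cl:count}.

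It remains to prove (a). Let $(\theta_j)$ be the ladder of $q_i$. For the partition $\cP$ generated by $\theta_j$ and $\chi_i$, we have $(q_i^\uparrow/\lambda)_\cP=\chi_i$ almost everywhere. Hence $\|\bar\theta-\chi_i\|_{L^2(\lambda)}\le\tau$. The set $\{\chi_i=1\}$ has measure $1$, so
\[\ex(q_i,\Psi(q_i))\le\int_{\{\chi_i=1\}}(1-\bar\theta+\ga)\,d\lambda\le\tau+\ga\le2\ga .\]
Adding $\ex(\Psi(q_i),\Phi(q_i))\le2\ga$ gives (a).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:map} and \ref{thm:main}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
Let $\ga$ be the largest power of two with $15\ga\le\eps$. Take $\Phi$ and $\W$ from Proposition~\ref{prop:Phi}, and then take $B$ and $\F$ from Proposition~\ref{prop:B} for this $\W$. Close $\F$ under $f\mapsto1-f$, and define
\[u_p=\Phi(B(p)),\qquad A(p)=u_p+(1-|u_p|)\,q_1 .\]

For (i), the two propositions give
\[\tv(q_i,A(q_i))\le\ex(q_i,\Phi(q_i))+\ex\bigl(\Phi(q_i),\Phi(B(q_i))\bigr)\le4\ga+\ex(q_i,B(q_i))+5\ga\le13\ga .\]
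The reduction in Section~\ref{sec:finite} adds one more $\ga$.

For (ii), let $\alpha,\alpha'\in G$. Combining Items (b) of the two propositions,
\begin{equation}\label{eq:sub}
\ex(\alpha u_p,\alpha'u_{p'})\le\ex_\F(\alpha p,\alpha'p')+13\ga .
\end{equation}
The same holds with the two sides exchanged. By \eqref{eq:swap},
\begin{align*}
\ex(\alpha A(p),\alpha'A(p'))&\le\ex(\alpha u_p,\alpha'u_{p'})+\bigl(\alpha-\alpha'-|\alpha u_p|+|\alpha'u_{p'}|\bigr)_+\\
&=\max\bigl\{\ex(\alpha u_p,\alpha'u_{p'}),\ \ex(\alpha'u_{p'},\alpha u_p)+\alpha-\alpha'\bigr\}.
\end{align*}
Closure under $f\mapsto1-f$ gives $\ex_\F(\alpha'p',\alpha p)+\alpha-\alpha'=\ex_\F(\alpha p,\alpha'p')$. So \eqref{eq:sub} bounds both terms of the maximum, and
\begin{equation}\label{eq:full}
\ex(\alpha A(p),\alpha'A(p'))\le\ex_\F(\alpha p,\alpha'p')+13\ga .
\end{equation}
The case $\alpha=\alpha'=1$ gives (ii).

For (iii), replace $\ex_\F$ by $\ex$ in \eqref{eq:full}. Rounding arbitrary $\alpha,\alpha'\in[0,1]$ up to $G$ changes each side by at most $\ga$. Thus Theorem~\ref{thm:torg} applies with $\eta=15\ga$.
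\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:map} with $\eps/3$. Let $L(S)=A(\hat p_S)$, where $\hat p_S$ is the empirical distribution of $S$. By Hoeffding's inequality and a union bound, $m=O(\log(2|\F|/\delta)/\eps^2)$ samples from any $p$ give $d_\F(\hat p_S,p)\le\eps/3$ with probability at least $1-\delta/2$. This is the stated sample complexity.

On this event, (ii) gives $\tv(L(S),A(p))\le2\eps/3$. Together with (i) this proves (N1), and together with (iii) it proves (b). If the event holds for both $S$ and $S'$, then $d_\F(\hat p_S,\hat p_{S'})\le\tv(p,p')+2\eps/3$, and (ii) proves (N2). Finally, datasets that differ in $\eta m$ positions satisfy $d_\F(\hat p_S,\hat p_{S'})\le\eta$, so (ii) also proves (a).
\end{proof}

\section{An Exponential Lower Bound}

Let $t$ be as in Theorem~\ref{thm:lower}, and let $d=n-2t-2\ge n/2$. We consider functions of a uniform point $(x,z)\in\{\pm1\}^t\times\{\pm1\}^d$, and write $\|h\|=\Ex|h|$ and $\langle h,g\rangle=\Ex[hg]$. A function is {\em Boolean} if its values are $\pm1$. If $h$ takes values in $[-1,1]$ and $f$ is Boolean, then
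\begin{equation}\label{eq:corr}
\|h-f\|=1-\langle h,f\rangle .
\end{equation}

For Boolean $f$, let $p_f$ be the distribution of $(x,z,f(x,z))$. Then $\|f-g\|=2\tv(p_f,p_g)$. We call the $n$ functions
\[\pm1,\quad\pm x_1,\ldots,\pm x_t,\quad z_1,\ldots,z_d\]
{\em basic}, and set $\Q=\{p_f:f\text{ is basic}\}$.

\subsection{Non-Expansive Maps Are Local}

Let $H$ map Boolean functions to $[-1,1]$-valued functions. We call $H$ {\em $\beta$-admissible} if $\|Hf-Hg\|\le\|f-g\|+\beta$ for all Boolean $f,g$, and $\|Hf-f\|\le\beta$ for all basic $f$.

\begin{lemma}\label{lem:local}
Let $H$ be $\beta$-admissible, and let $C=\{x_j=b\}$ for some $j\le t$ and $b\in\{\pm1\}$. If Boolean functions $f,g$ agree on $C$, then $\|(Hf-Hg)1_C\|\le10\beta$.
\end{lemma}
\begin{proof}
Let $s\in\{\pm1,\pm x_j\}$. For every Boolean $f$ we have $\|Hf-s\|\le\|f-s\|+2\beta$. By \eqref{eq:corr}, this says $\langle Hf-f,s\rangle\ge-2\beta$. The same holds for $-s$, and the complement $\bar C$ of $C$ has indicator $(1-bx_j)/2$. Hence
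\begin{equation}\label{eq:mass}
|\langle Hf-f,1_{\bar C}\rangle|\le2\beta .
\end{equation}
Let $f^+$ equal $f$ on $C$ and $1$ on $\bar C$. Since $f^+\ge f$, applying \eqref{eq:mass} to $f$ and $f^+$ gives
\[\|(Hf^+-Hf)1_{\bar C}\|\ge\langle f^+-f,1_{\bar C}\rangle-4\beta=\|f^+-f\|-4\beta .\]
On the other hand, $\|Hf^+-Hf\|\le\|f^+-f\|+\beta$. Therefore $\|(Hf^+-Hf)1_C\|\le5\beta$. The same bound holds for $g$, and $g^+=f^+$.
\end{proof}

Define distributions $\mathcal D_0,\ldots,\mathcal D_t$ on Boolean functions as follows. Let $\mathcal D_0$ be uniform on $z_1,\ldots,z_d$. To draw from $\mathcal D_j$, draw $g_1$ and $g_{-1}$ independently from $\mathcal D_{j-1}$, and take the function that equals $g_b$ on $\{x_j=b\}$. A draw from $\mathcal D_t$ thus has the form $f(x,z)=z_{J(x)}$, where the $2^t$ indices $J(x)$ are independent and uniform in $\{1,\ldots,d\}$.

\begin{lemma}\label{lem:tree}
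If $H$ is $\beta$-admissible, then $\Ex_{f\sim\mathcal D_t}\|Hf-f\|\le(20t+1)\beta$.
\end{lemma}
\begin{proof}
Let $e_j=\Ex_{f\sim\mathcal D_j}\|Hf-f\|$, so that $e_0\le\beta$. If $f$ is built from $g_1$ and $g_{-1}$, then Lemma~\ref{lem:local} gives
\[\|Hf-f\|\le\|(Hg_1-g_1)1_{x_j=1}\|+\|(Hg_{-1}-g_{-1})1_{x_j=-1}\|+20\beta .\]
Since $g_1$ and $g_{-1}$ have the same distribution, the expectations of the first two terms add up to $e_{j-1}$. Hence $e_j\le e_{j-1}+20\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For a distribution $q$ on labeled points, let $h_q(x,z)$ be $2^{t+d}(q(x,z,1)-q(x,z,-1))$ clipped to $[-1,1]$. Then $h_{p_f}=f$ and $\|h_q-h_{q'}\|\le2\tv(q,q')$.

Let $L$ be a learner of either kind that uses $m$ samples. We first find a $6\eps$-admissible $H$ such that, for every Boolean $f$,
\begin{equation}\label{eq:reduce}
\Ex_{S\sim p_f^m}\langle h_{L(S)},f\rangle\ge\langle Hf,f\rangle-2\eps-0.2 .
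\end{equation}

\paragraph{Non-expansive learners.}
Apply (N2) with $p'=p$ and fix the outcome of one of the runs. This gives a distribution $c(p)$ such that $\tv(L(S),c(p))\le\eps$ with probability at least $0.9$ for $S\sim p^m$. Any three events of probability at least $0.9$ intersect. Hence $\tv(c(p),c(p'))\le\tv(p,p')+3\eps$ for all $p,p'$, and similarly $\tv(c(q_i),q_i)\le2\eps$. So $Hf=h_{c(p_f)}$ is $6\eps$-admissible. Moreover, $\Ex\|h_{L(S)}-Hf\|\le2\eps+0.2$, which gives \eqref{eq:reduce}.

\paragraph{Stable learners.}
Let $Hf=\Ex_{S\sim p_f^m}h_{L(S)}$, so that \eqref{eq:reduce} is immediate. Couple samples from $p_f$ and $p_g$ by giving them the same unlabeled points. The expected fraction of positions in which they differ is $\tv(p_f,p_g)$. By stability and convexity, $H$ is $2\eps$-admissible.

\paragraph{Counting samples.}
Draw $f\sim\mathcal D_t$ and $S\sim p_f^m$. By \eqref{eq:corr}, \eqref{eq:reduce}, and Lemma~\ref{lem:tree},
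\begin{equation}\label{eq:good}
\Ex\langle h_{L(S)},f\rangle\ge1-126\,t\eps-2\eps-0.2\ge0.7 .
\end{equation}

For $x\in\{\pm1\}^t$, let $m_x$ be the number of sample points whose first component is $x$. Let $I_x$ be the set of indices $i$ such that $z_i$ equals the label on all of these points. Given $S$ and the random bits of $L$, the index $J(x)$ is uniform in $I_x$. Hence the conditional expectation of $\langle h_{L(S)},f\rangle$ is at most
\[\Ex_{x,z}\Bigl\lvert\frac1{|I_x|}\sum_{i\in I_x}z_i\Bigr\rvert\le\Ex_x|I_x|^{-1/2}.\]

Fix $x$ and condition on the unlabeled sample. The indices fall into at most $2^{m_x}$ classes according to their values on the $m_x$ points, and $I_x$ is the class of a uniformly random index. So the conditional expectation of $1/|I_x|$ is at most $2^{m_x}/d$. By Markov's inequality, $m_x>2^{1-t}m$ with probability at most $1/2$. Jensen's inequality now gives
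\[\Ex\langle h_{L(S)},f\rangle\le\frac12+\sqrt{2^{\,2^{1-t}m}/d}\ .\]
Comparing with \eqref{eq:good}, we get $2^{\,2^{1-t}m}\ge d/25\ge n/50$. That is, $m\ge2^{t-1}\log_2(n/50)$. \qed

\end{document}
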